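# An almost linear bound on the number of scalarizations for grid-free problems with any fixed number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete problem with at most three criteria and $n$ nondominated points can be solved with $O(n)$ scalarized subproblems. For $m\ge4$ criteria, box decomposition methods may need order $n^{\lfloor m/2\rfloor}$ subproblems. We show that one configuration is responsible for all polynomially superlinear growth. A *grid* of order $t$ consists of two sets of $t$ nondominated points that trade off in complementary groups of criteria, such that each point of one set bounds a common box of the search region with each point of the other. For fixed $m$, $t$ and $\varepsilon>0$, we prove that $O(n^{1+\varepsilon})$ subproblems suffice if the nondominated set, with ties broken in some way, has no grid of order $t$. For an arbitrary nondominated set without ties, the number of subproblems agrees with the number of boxes belonging to such grids, up to constant factors and an additive term $O(n^{1+\varepsilon})$. For $m=4$, the grid-free bound improves to $O(t^2n\log^5n)$ for all $t$. It cannot be made linear, since grid-free instances may require $\Omega(n\log^{\lfloor m/2\rfloor-1}n)$ box subproblems.

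## 1 Introduction

Many exact methods for discrete multicriteria optimization cover the unexplored part of the outcome space by boxes and solve one single-objective problem per box. Dächert and Klamroth (2015) proved that, with three criteria, linearly many such problems suffice to find all nondominated points. They asked how their approach carries over to more criteria.

In the worst case, the linear bound does not carry over. With four criteria, one set of points may trade off the first two criteria while another set trades off the last two. Every combination of a step on the first front with a step on the second then needs its own box.

This example leaves open whether there are other reasons for polynomially superlinear growth, perhaps ones that only appear with many criteria. We prove that there are none.

### 1.1 Terminology and Definitions

We minimize $m\ge2$ criteria over a finite, nonempty outcome set $Z\subset\mathbb R^m$, and put $[m]=\{1,\dots,m\}$. The relations $x<y$ and $x\leqq y$ are the strict and the weak inequality in all components. The componentwise maximum is denoted by $\vee$, and $x_I$ is the projection of $x$ onto the components in $I\subseteq[m]$. A set is *stable* if no two distinct elements satisfy $x\leqq y$. The nondominated set $Z_N$ consists of the minimal elements of $Z$, and $n=|Z_N|$. An upper bound $z^M$ with $z<z^M$ for all $z\in Z$ is given.

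A vector $x\leqq z^M$ is *free* if no $z\in Z_N$ satisfies $z<x$. Every vector below a free vector is free. The maximal free vectors are the *local upper bounds*, and they form the set $U(Z_N)$. Each local upper bound $u$ describes a box $\{z:z<u\}$ of the final search region.

The *subproblem* for a vector $u$ returns a nondominated point $z<u$ or reports that there is none. It can be implemented by minimizing $\sum_i z_i$ over the outcomes $z<u$. The generic box algorithm always solves the subproblem for an unexplored local upper bound of the points found so far. It generates $Z_N$ with exactly

$$n+|U(Z_N)| \tag{1}$$

subproblems (Klamroth et al., 2015, Section 2.5).

No method that accesses $Z$ only through these subproblems can omit one of the $|U(Z_N)|$ empty boxes. If $u$ were omitted, adding the outcome $u-(\eta,\dots,\eta)$ for small $\eta>0$ would change the nondominated set and leave all answers valid (cf. Ehlers, 2015). Our task is therefore to estimate $|U(Z_N)|$.

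Two distinct points $a,b\in Z_N$ are *adjacent* if $a\vee b$ is free. Equivalently, both lie on the boundary of one box of the final search region.

**Definition 1.1 (Grid).** Let $t\ge2$. A *grid of order $t$* consists of two sets $A,B\subseteq Z_N$ of $t$ points each and a set $I\subseteq[m]$ such that, for all $a\in A$ and $b\in B$,

1. $a_i>b_i$ for $i\in I$ and $a_i<b_i$ for $i\notin I$, and
2. $a$ and $b$ are adjacent.

A local upper bound $u$ *belongs to* the grid if $a\vee b\leqq u$ for some $a\in A$ and $b\in B$. We write $G_t$ for the number of local upper bounds that belong to at least one grid of order $t$.

### 1.2 Literature Review

Linear bounds for two criteria go back to Chalmet et al. (1986). Laumanns et al. (2006) obtained $(n+1)^{m-1}$ subproblems in general and asked for a linear bound. Dächert and Klamroth (2015) gave the bound $3n-2$ for $m=3$ when the ideal point is known.

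Klamroth et al. (2015) combined (1) with results of Kaplan et al. (2008) to obtain $O(n^{\lfloor m/2\rfloor})$. Joswig and Loho (2020) derived the same estimate by tropical methods. This order is attained by instances built from $\lfloor m/2\rfloor$ independent bicriteria fronts. Dächert et al. (2017) extended the neighborhood relation between boxes to arbitrary $m$ and used it to update the search region.

The adjacency graph is the graph of the Scarf complex of $Z_N$ (Bayer et al., 1998). Its maximum size for $m=4$ was studied by Agnarsson et al. (1999). Felsner (2006) relates it to empty rectangles through the embedding $x\mapsto(x,-x)$, which we also use. These works concern the largest possible size of the complex. We ask what every large complex must contain.

This is a question of Zarankiewicz type. For general graphs, excluding the complete bipartite graph $K_{t,t}$ gives $O(n^{2-1/t})$ edges (Kővári et al., 1954). The closest earlier results are the almost linear bounds for graphs defined by a fixed number of coordinate comparisons (Basit et al., 2021; Tomon and Zakharov, 2021; Chan and Har-Peled, 2023).

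Those results do not apply here, because adjacency of two points depends on all the other points. Every bipartite graph occurs as an induced subgraph of an adjacency graph (Example 2.4), and deleting points can create grids. We do borrow their use of nested coordinate intervals, and we take the choice of a large branching factor from range searching (Bentley and Maurer, 1980).

### 1.3 Goals and Outline

Our main result, Theorem 3.9, concerns nondominated sets in which no two points tie in any criterion. For all $m$, $t$ and $\varepsilon>0$, it provides a constant $C=C(m,t,\varepsilon)$ with

$$G_t\;\le\;n+|U(Z_N)|\;\le\;C\,(n^{1+\varepsilon}+G_t).$$

Thus either the number of subproblems is at most $2Cn^{1+\varepsilon}$, or a fixed fraction of all boxes belong to grids of order $t$. Grids do not exist for $m\le3$. Up to the factor $Cn^\varepsilon$, the tricriteria bound therefore extends to all grid-free problems. The constant is very large, so the theorem describes the growth rate and does not give a numerical estimate.

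Section 2 translates the count of boxes into a count of faces. Section 3 proves the main result and then extends its upper bound to sets with ties. Section 4 gives a bound for four criteria that is polynomial in $t$. Section 5 shows that logarithmic factors are necessary for every $m\ge4$. Section 6 treats classes of tie-free instances that are closed under taking subsets, and shows that their growth exponent is always an integer.

## 2 Faces and grids of the search region

Except in Section 3.5, we work under the following assumption.

**Assumption 2.1.** Distinct nondominated points differ in every component.

Let $u\in U(Z_N)$ with $u_j<z^M_j$. By maximality, some $p\in Z_N$ satisfies

$$p_j=u_j,\qquad p_i<u_i\quad\text{for all } i\ne j. \tag{2}$$

Hence only the order of the values in each criterion matters. In the proofs of the upper bounds we replace values by ranks. Each criterion then takes each of the values $0,\dots,n-1$ exactly once on $Z_N$, and $z^M=(n,\dots,n)$. A *point* always means an element of $Z_N$.

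**Definition 2.2 (Faces and links).** A nonempty set $\sigma\subseteq Z_N$ is a *face* if $\bigvee\sigma$ is free. A point $p\in\sigma$ *owns* component $j$ if $p_j=(\bigvee\sigma)_j$. The *link* $\operatorname{lk}(\sigma)$ is the set of points $r\notin\sigma$ for which $\sigma\cup\{r\}$ is a face. We regard it as a graph in which $r$ and $r'$ are joined if $\sigma\cup\{r,r'\}$ is a face.

Single points are faces, and so are nonempty subsets of faces. The faces with two points are the adjacent pairs. Let $f_k$ be the number of faces with $k$ points, and let $F$ be the total number of faces.

**Lemma 2.3.** *Every point of a face owns a component, so a face has at most $m$ points. For $u\in U(Z_N)$, the set $D(u)=\{p\in Z_N:p\leqq u\}$ is a face, and every face is contained in such a set. Moreover,*

$$2^{-m}F\le|U(Z_N)|\le2^mF.$$

*Proof.* A point of $\sigma$ that owns no component would be strictly below $\bigvee\sigma$. By Assumption 2.1, each component has only one owner.

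Since $z^M$ is not free, (2) shows that $D(u)$ is nonempty. It is a face because $\bigvee D(u)\leqq u$. Every free vector lies below a local upper bound, so every face is contained in some $D(u)$. This gives the first inequality. By (2), each $u_j$ equals $(\bigvee D(u))_j$ or $z_j^M$, which gives the second. ∎

**Example 2.4.** For $i,j\in\{1,\dots,t\}$, let

$$a^i=(t+i,\;2t+1-i,\;i,\;i),\qquad b^j=(j,\;j,\;t+j,\;2t+1-j).$$

These $2t$ points form a grid of order $t$ with $I=\{1,2\}$. By Lemma 2.3, they require $\Omega(t^2)$ subproblems.

Now choose distinct numbers $\delta_{ij}\in(0,1)$. Adding the point $(a^i\vee b^j)-\delta_{ij}(1,1,1,1)$ keeps the set stable. Among the adjacencies between the two fronts, it destroys exactly that of $a^i$ and $b^j$. Hence any bipartite graph can be realized between the two fronts.

Every grid resembles this example. The projection of $A$ onto $I$ is stable, since $a'_I<a_I$ would imply $a'<a\vee b$. Likewise, the projection of $B$ onto $[m]\setminus I$ is stable. Both groups thus contain at least two criteria, which forces $m\ge4$. By the Erdős–Szekeres theorem, a sufficiently large grid contains a grid of any prescribed order whose two sets are monotone in every criterion. Each set is then a front in two of its criteria.

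## 3 An almost linear bound for any fixed number of criteria

Fix integers $t\ge2$ and $L\ge1$, and put $K=\lfloor n^{1/L}\rfloor+1$. Then $K\ge2$ and $K^L>n$.

The proof has three steps. We first select $O(n)$ small sets of points, called pools. Unless grids are present, $t$ points of one pool can lie together in only few links. We then show that, in every link, all but a bounded number of points are within bounded distance of such a set of $t$ points. Finally, an induction over the size of the faces turns these two facts into a count.

### 3.1 Windows

A *window* $W=(a,b)$ is a pair of vectors $a\leqq b$ in $\{0,\dots,n\}^m$. Its $j$-th *range* is $\{a_j,\dots,b_j-1\}$, which may be empty. The set of points *visible* in $W$ is

$$V(W)=\{r\in Z_N:\ r<b\ \text{ and }\ r\vee a\text{ is free}\}.$$

If $V(W)$ is nonempty, then $a$ is free. We call $W$ a *window of the face* $\sigma$ if $\bigvee\sigma\leqq a$ and no $p\in\sigma$ satisfies $p<b$. In this case $V(W)\subseteq\operatorname{lk}(\sigma)$.

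Visible points can be found by raising one component at a time.

**Definition 3.1 (First hit).** Let $a$ be free, and let $z$ with $a\leqq z\leqq z^M$ not be free. Put $x^j=(z_1,\dots,z_j,a_{j+1},\dots,a_m)$ for $j=0,\dots,m$, and take the smallest $j$ for which $x^j$ is not free. The *first hit* $y(a,z)$ is the point with the smallest $j$-th component among all points $y$ with $y_i<x^j_i$ for all $i\ne j$.

**Lemma 3.2.** *The point $y=y(a,z)$ satisfies $y<z$, and $y\vee a$ is free.*

*Proof.* Since $x^j$ is not free, $y$ exists and $y<x^j\leqq z$. Since $x^{j-1}$ is free, $y_j\ge a_j$. Replace the $j$-th component of $x^j$ by $y_j$. The resulting vector is free by the choice of $y$, and it lies weakly above $y\vee a$. ∎

**Lemma 3.3 (Connectedness).** *If $W=(a,b)$ is a window of $\sigma$, then any two points of $V(W)$ are joined by a path in $\operatorname{lk}(\sigma)$ that stays in $V(W)$.*

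*Proof.* Otherwise, choose a pair $r,r'\in V(W)$ without such a path for which $x=r\vee r'\vee a$ has the smallest sum of components. If $x$ were free, $\sigma\cup\{r,r'\}$ would be a face. So $x$ is not free, and Lemma 3.2 gives a point $y<x$ with $y\vee a$ free. Since $x\leqq b$, we have $y\in V(W)$.

The vector $r\vee a$ is free, so it is smaller than $x$ in some component. Then $y\vee r\vee a\leqq x$ is also smaller than $x$ in this component. By minimality, $y$ and $r$ are connected within $V(W)$. The same holds for $y$ and $r'$, a contradiction. ∎

### 3.2 Pools and marked points

A *block* is an integer interval $\{qK^e,\dots,(q+1)K^e-1\}$ contained in $\{0,\dots,K^L-1\}$, where $q$ and $e$ are nonnegative integers. A block of length $K^e$ with $e\ge1$ splits into $K$ *children* of length $K^{e-1}$. A *cell* is a product of $m$ blocks, each of length at least $K$. Its $K^m$ *subcells* are the products of their children.

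**Definition 3.4 (Pool).** The *pool* of a cell is obtained by taking, for each subcell that contains a point and each $j\in[m]$, the point of this subcell with the smallest $j$-th component.

A pool has at most $mK^m$ points. Each point lies in $L^m$ cells, so there are at most $L^mn$ nonempty pools.

The *height* of a range is the smallest $e\ge0$ for which it is contained in a block of length $K^e$. Ranges of height zero have at most one element. If the $i$-th range has height $e\ge1$, let $E_i$ be the block of length $K^e$ containing it. The nonempty intersections of the range with the children of $E_i$ are its *pieces*.

A *slab* of $W$ is a window obtained by replacing one range by one of its pieces. The height of $W$ is the sum of the heights of its ranges, and is at most $mL$. A slab of $W$ has smaller height than $W$. If $W$ is a window of $\sigma$, then so are its slabs.

Call a vector $z$ with $a\leqq z\leqq b$ *coarse* for $W=(a,b)$ if each $z_i$ equals $a_i$, equals $b_i$, or is the first element of a child of $E_i$. The last option applies only to ranges of positive height.

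**Lemma 3.5.** *Let $W=(a,b)$ be a window with $a$ free. There are at most $(2L)^m$ pools that together contain $y(a,z)$ for all coarse vectors $z$ that are not free.*

*Proof.* Let $y=y(a,z)$, and let $j$ and $x=x^j$ be as in Definition 3.1. For $i\ne j$, let $Q_i$ be the smallest block containing $y_i$ and $x_i$. Since $y_i<x_i$, it has length at least $K$, and its child containing $y_i$ lies entirely below $x_i$. Let $Q_j$ be the block of length $K^L$.

Consider the subcell of $Q_1\times\dots\times Q_m$ that contains $y$. Every point $y'$ in it satisfies $y'_i<x_i$ for all $i\ne j$. Hence $y$ has the smallest $j$-th component in this subcell, and it lies in the pool of the cell.

We claim that each $Q_i$ contains $a_i$ or $b_i$. This is clear if $i=j$ or $x_i\in\{a_i,b_i\}$. Otherwise $x_i$ is the first element of a child of $E_i$, and $y_i$ lies outside this child. Then $Q_i\supseteq E_i$, and $a_i\in E_i$. So there are at most $2L$ possibilities for each $Q_i$. ∎

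Let $\sigma$ be a face. A point $y\in\operatorname{lk}(\sigma)$ is *marked for $\sigma$* if it lies in a set $S\subseteq\operatorname{lk}(\sigma)$ of $t$ points with the following two properties:

- $S$ is contained in one pool.
- For each $p\in\sigma$, the set $\{i:p_i>y'_i\}$ is the same for all $y'\in S$.

Let $M$ be the number of pairs $(\sigma,y)$ in which $\sigma$ is a face and $y$ is marked for $\sigma$.

**Lemma 3.6 (Number of marked pairs).**

$$M\le m2^m\,G_t+t\,(2^mt)^m\,(mK^m)^t\,L^m\,n.$$

*Proof.* For each marked pair $(\sigma,y)$, fix a set $S$ as above. For $I\subseteq[m]$, let $A(S,I)$ consist of the points that are adjacent to every point of $S$ and exceed each of them in exactly the components in $I$. Every $p\in\sigma$ lies in one of these sets.

Suppose that some $p\in\sigma$ lies in a set $A(S,I)$ with at least $t$ points. Then $S$ and any $t$ points of $A(S,I)$ that include $p$ form a grid. Every local upper bound $u$ with $\sigma\cup\{y\}\subseteq D(u)$ belongs to this grid. Such a $u$ exists by Lemma 2.3, and each $u$ accounts for at most $m2^m$ pairs $(\sigma,y)$.

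Otherwise $\sigma$ lies in the union of those sets $A(S,I)$ that have fewer than $t$ points. For given $S$, this leaves at most $(2^mt)^m$ choices for $\sigma$ and $t$ choices for $y$. There are at most $(mK^m)^tL^mn$ sets $S$. ∎

### 3.3 Marked points are dense in every link

Define

$$T=t\,2^{m^2}(2L)^m,\qquad s_0=m,\qquad s_h=m+mTs_{h-1}\quad(h\ge1).$$

These numbers do not depend on $n$ or $K$. All distances below are measured in the graph $\operatorname{lk}(\sigma)$.

**Lemma 3.7.** *Let $W$ be a window of $\sigma$ of height at most $h$, and let $r\in V(W)$. If no point marked for $\sigma$ has distance at most $2s_h$ from $r$, then $|V(W)|\le s_h$.*

*Proof.* Write $W=(a,b)$. The vector $a$ is free because $V(W)$ is nonempty. We use induction on $h$.

*Case $h=0$.* No point is strictly below $a$, so every visible point has some component in the corresponding range. Each range has at most one element. By Assumption 2.1, $|V(W)|\le m$.

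*Step from $h-1$ to $h$.* Suppose that $|V(W)|>s_h$. By Lemma 3.3, there are $s_h$ points of $V(W)$ within distance $s_h$ of $r$. Discard those that have a component lying in the corresponding range when that range has height zero. At most $m$ points are discarded. The remaining set $R$ has at least $mTs_{h-1}$ points.

For $q\in R$, define a coarse vector $z(q)$ as follows. If the $i$-th range has height zero, put $z(q)_i=a_i$. Otherwise $(q\vee a)_i$ lies in a piece of this range, and we let $z(q)_i$ be one more than the largest element of that piece. Then $q<z(q)$, so $z(q)$ is not free. Put $y^q=y(a,z(q))$. By Lemma 3.2, $y^q\in V(W)$.

(i) *The points $q$ and $y^q$ are visible in a common slab.* Since $q\vee a$ is free, there is an index $i$ with

$$a_i\le(q\vee a)_i\le y^q_i<z(q)_i.$$

Thus the $i$-th range has positive height, and $(q\vee a)_i$ and $y^q_i$ lie in the same piece. Let $W_q=(a',b')$ be the slab given by this piece. Then $q\vee a'=q\vee a$ and $y^q\vee a'=y^q\vee a$, and both points are strictly below $b'$. Hence $q,y^q\in V(W_q)$.

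(ii) *The point $y^q$ is close to $r$.* Since $s_h+2s_{h-1}\le2s_h$, no marked point has distance at most $2s_{h-1}$ from $q$. The induction hypothesis gives $|V(W_q)|\le s_{h-1}$. By Lemma 3.3, the distance from $q$ to $y^q$ is at most $s_{h-1}$. So $y^q$ has distance at most $2s_h$ from $r$.

(iii) *There are at least $T$ distinct points $y^q$.* The slab $W_q$ is determined by $y^q$ and the index $i$. By (ii), every slab that occurs has at most $s_{h-1}$ visible points, and $q$ is one of them. Hence at most $ms_{h-1}$ points $q\in R$ give the same $y^q$.

By Lemma 3.5, the points $y^q$ lie in at most $(2L)^m$ pools. There are at most $2^{m^2}$ ways in which a point can compare componentwise with the points of $\sigma$. By (iii), some $t$ of the points $y^q$ lie in the same pool and compare in the same way. These points are marked for $\sigma$. By (ii), this contradicts the hypothesis on $r$. ∎

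Put $s=s_{mL}$. We claim that, for every face $\sigma$,

$$\text{all but at most } 2^ms \text{ points of }\operatorname{lk}(\sigma)\text{ are within distance }2s\text{ of a marked point.} \tag{3}$$

Indeed, let $r\in\operatorname{lk}(\sigma)$ and $a=\bigvee\sigma$. Put $b_j=n$ if $r_j>a_j$, and $b_j=a_j$ otherwise. Since $r_j\ne a_j$ for all $j$, the point $r$ is visible in $(a,b)$. Each $p\in\sigma$ owns a component $j$ of the face $\sigma\cup\{r\}$, and there $p_j=a_j=b_j$. So $(a,b)$ is a window of $\sigma$. At most $2^m$ windows arise in this way. By Lemma 3.7, each one in which an exceptional point is visible has at most $s$ visible points. This proves (3).

### 3.4 The bound on the number of subproblems

Links may contain points of large degree, so (3) alone does not bound their size. However, the points joined to $r$ in $\operatorname{lk}(\sigma)$ form the link of the larger face $\sigma\cup\{r\}$. This permits a downward induction, provided that we allow arbitrary families of faces.

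**Lemma 3.8.** *There are constants $c_1,\dots,c_m$, depending only on $m$, $t$ and $L$, such that every family $\mathcal F$ of faces with $k$ points satisfies*

$$\sum_{\sigma\in\mathcal F}|\operatorname{lk}(\sigma)|\le c_k\,(|\mathcal F|+M).$$

*Proof.* For $k=m$ all links are empty, and we take $c_m=1$. Let $k<m$, and assume the statement for $k+1$.

Let $X_d$ be the set of pairs $(\sigma,r)$ such that $\sigma\in\mathcal F$ and $r\in\operatorname{lk}(\sigma)$ is within distance $d$ of a point marked for $\sigma$. Then $|X_0|\le M$.

If $(\sigma,r')\in X_{d+1}\setminus X_d$, there is a pair $(\sigma,r)\in X_d$ with $r'\in\operatorname{lk}(\sigma\cup\{r\})$. Apply the induction hypothesis to the family of all faces $\sigma\cup\{r\}$ with $(\sigma,r)\in X_d$. This family has at most $|X_d|$ members, and each member arises from at most $m$ faces $\sigma$. Therefore

$$|X_{d+1}|\le|X_d|+m\,c_{k+1}(|X_d|+M).$$

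It follows that $|X_d|+M\le2M(1+mc_{k+1})^d$. By (3), the sum to be estimated is at most $2^ms|\mathcal F|+|X_{2s}|$. We can thus take

$$c_k=2^ms+2(1+mc_{k+1})^{2s}.\qquad∎$$

**Theorem 3.9.** *For all $m\ge2$, $t\ge2$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every problem with $m$ criteria that satisfies Assumption 2.1, the generic box algorithm solves at least $G_t$ and at most*

$$C\,(n^{1+\varepsilon}+G_t)$$

*subproblems. In particular, $Cn^{1+\varepsilon}$ subproblems suffice if there is no grid of order $t$.*

*Proof.* The lower bound follows from (1). For the upper bound, choose $L=\lceil mt/\varepsilon\rceil$. Since $K\le2n^{1/L}$, we have $K^{mt}\le2^{mt}n^\varepsilon$. Lemma 3.6 gives $M=O(n^{1+\varepsilon}+G_t)$.

Lemma 3.8, applied to all faces with $k$ points, gives $f_{k+1}\le c_k(f_k+M)$. Since $f_1=n$, we obtain $F=O(n+M)$. All implied constants depend only on $m$, $t$ and $\varepsilon$. Lemma 2.3 and (1) complete the proof. ∎

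The algorithm does not need to know $t$, $\varepsilon$ or the pools. The hypothesis concerns only the final nondominated set, so grids may appear and disappear during the run.

The theorem also has a purely geometric consequence.

**Corollary 3.10.** *Fix $d$, $t$ and $\varepsilon>0$. Take $n$ vectors in $\mathbb R^d$ that differ pairwise in every coordinate, and join two of them if the open axis-parallel box that they span contains none of the vectors. If this graph contains no $K_{t,t}$, then it has $O(n^{1+\varepsilon})$ edges.*

*Proof.* The graph is the adjacency graph of the stable set of all $(x,-x)\in\mathbb R^{2d}$. A grid of order $t$ would give a $K_{t,t}$. Apply Theorem 3.9 and Lemma 2.3. ∎

### 3.5 Nondominated sets with ties

Now let $Z_N$ be arbitrary. In each criterion, number its points $0,\dots,n-1$ in nondecreasing order, breaking ties in any way. We call the resulting set $Y$ of rank vectors a *ranking* of $Z_N$. It is stable because strict inequalities are preserved, and it satisfies Assumption 2.1. The additional boxes of a ranking play the same role as the quasi non-redundant boxes of Dächert and Klamroth (2015).

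**Lemma 3.11.** *Every ranking $Y$ satisfies $|U(Z_N)|\le|U(Y)|$.*

*Proof.* For $v\in U(Y)$, let $\varphi(v)_j$ be the $j$-th value of the point that has rank $v_j$ in criterion $j$. If $v_j=n$, put $\varphi(v)_j=z_j^M$. A point $z<\varphi(v)$ would have its rank vector strictly below $v$, so $\varphi(v)$ is free for $Z_N$.

Given $u\in U(Z_N)$, put $\hat u_j=|\{z\in Z_N:z_j<u_j\}|$. Then $\hat u$ is free for $Y$, so $\hat u\leqq v$ for some $v\in U(Y)$. We have $\varphi(v)\geqq u$, and maximality gives $\varphi(v)=u$. ∎

**Corollary 3.12.** *For any problem and any ranking $Y$ of its nondominated set, at most $C(n^{1+\varepsilon}+G_t)$ subproblems are needed. Here $G_t$ is computed for $Y$, and $C$ is the constant of Theorem 3.9.*

## 4 A sharper bound for four criteria

For $m=4$, a different argument allows $t$ to grow with $n$. In this section and in Section 6, blocks are formed with $K=2$ inside $\{0,\dots,2^\lambda-1\}$, where $n\ge2$ and $\lambda=\lceil\log_2n\rceil$.

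A *rectangle* in a matrix is the product of a set of consecutive rows and a set of consecutive columns.

**Lemma 4.1.** *Consider a zero-one matrix with at most $w$ rows and $w$ columns, where $w\ge2$. Suppose that its zeros form a union of at most $3w$ rectangles, and that it has no $t\times t$ submatrix of ones. Then it has $O(t^2w\log w)$ ones.*

*Proof.* Build a balanced binary tree on the rows. For a node $v$, let $k_v$ be the number of rectangles that meet some but not all of its rows. A rectangle is counted for at most two nodes per level, so $\sum_v(2k_v+1)=O(w\log w)$.

The root receives all columns. A leaf counts the ones of its row in the columns that it receives. Any other node $v$ first drops the columns that are zero on all of its rows. The remaining columns fall into at most $2k_v+1$ classes with identical entries on the rows of $v$. In a class with at least $t$ columns, each column has fewer than $t$ ones on these rows. The node counts these ones and drops the class. It passes the remaining columns, at most $t(2k_v+1)$, to both children.

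Every one of the matrix is counted, and a node counts at most $t$ ones per column received. The total is at most $tw+2t^2\sum_v(2k_v+1)$. ∎

**Theorem 4.2.** *Let $m=4$ and $n\ge2$, and let Assumption 2.1 hold. If there is no grid of order $t$, then $O(t^2n\log^5n)$ subproblems suffice, with an absolute implied constant.*

*Proof.* Suppose that a point $p$ of a face $\sigma$ owns only the component $j$. Then $p$ has the smallest $j$-th component among the points that are strictly below $\bigvee(\sigma\setminus\{p\})$ in all other components. So $p$ is determined by $\sigma\setminus\{p\}$ and $j$. Every face with three or four points contains such a point, which gives $f_3\le4f_2$ and $f_4\le4f_3$. Likewise, at most $4n$ adjacent pairs contain such a point.

It remains to count the adjacent pairs $a,b$ in which $a$ owns a fixed set $I$ of two components and $b$ owns the complement $J$. Assign such a pair to the cell $Q$ whose $i$-th block is the smallest one containing $a_i$ and $b_i$.

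Fix $Q$, and let $w=|Z_N\cap Q|$. Consider the points of $Q$ that lie in the upper half in the components of $I$ and in the lower half in those of $J$. Let $A$ consist of those whose projection onto $I$ is minimal among them. Define $B$ with $I$ and $J$ exchanged. Every pair assigned to $Q$ lies in $A\times B$, since a point with a smaller projection would be strictly below $a\vee b$.

Order $A$ and $B$ along their bicriteria fronts, and form the matrix that records adjacency between them. A $t\times t$ submatrix of ones would be a grid. The entry $(a,b)$ is zero exactly if some point $y$ satisfies $y_I<a_I$ and $y_J<b_J$. Each point $y$ therefore contributes one rectangle of zeros.

If $y\notin Q$ contributes a nonempty rectangle, then $y$ lies below $Q$ in some component. If this component is in $I$, the rectangle meets the first or the last row. All such rectangles together cover an initial and a final segment of each column, so they can be replaced by at most $2|B|$ rectangles. Similarly, $2|A|$ rectangles suffice for the points below $Q$ in a component of $J$. In total, at most $3w$ rectangles are needed.

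By Lemma 4.1, $O(t^2w\log n)$ pairs are assigned to $Q$. Each point lies in $\lambda^4$ cells, so $f_2=O(t^2n\log^5n)$. Lemma 2.3 and (1) finish the proof. ∎

By Lemma 3.11, the same bound holds with ties if some ranking has no grid of order $t$.

## 5 Grid-free problems with a superlinear number of boxes

For $m\ge4$, the factor $n^\varepsilon$ in Theorem 3.9 cannot be removed. We use the following case of a theorem of Evertse (1984): in a number field of degree $d$, an equation $\beta e+\beta'e'=1$ with fixed nonzero coefficients has at most $3\cdot7^{3d}$ solutions in units $e,e'$.

**Theorem 5.1.** *For every $m\ge4$ there are a number $t$ and arbitrarily large nondominated sets that satisfy Assumption 2.1, have no grid of order $t$, and have $\Omega(n\log^{\lfloor m/2\rfloor-1}n)$ local upper bounds.*

*Proof.* Let $d=\lfloor m/2\rfloor$. Embed the ring of integers of a totally real number field of degree $d$ as a lattice $\Lambda\subset\mathbb R^d$. For nonzero $x\in\Lambda$, the absolute norm $\prod_i|x_i|$ is a positive integer. Put

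$$Z=\{(x,-x):x\in\Lambda\cap[-R,R]^d\},$$

and repeat one criterion if $m$ is odd. This set is stable, satisfies Assumption 2.1, and has $n=\Theta(R^d)$ points. The points given by $x$ and $x'$ are adjacent exactly if the open box spanned by $x$ and $x'$ contains no lattice vector.

If $x'-x$ is a unit, this box is empty, since a lattice vector $y$ in it would satisfy $0<\prod_i|y_i-x_i|<1$. By Dirichlet's unit theorem, the vectors $(\log|e_i|)_i$ of the units $e$ form a lattice of rank $d-1$ in the hyperplane with coordinate sum zero. Hence $\Theta(\log^{d-1}R)$ units lie in $[-R/2,R/2]^d$. Adding these units to the lattice vectors in the same cube gives $\Omega(n\log^{d-1}n)$ adjacent pairs. Lemma 2.3 yields the lower bound.

It remains to exclude large grids. Multiplication by a unit preserves $\Lambda$ and the volumes of boxes. By Dirichlet's theorem, a suitable unit makes all sides of a given box equal up to a constant factor. Therefore open boxes without lattice vectors have bounded volume, and differences of adjacent vectors have bounded norm. All such differences have the form $\alpha e$, where $e$ is a unit and $\alpha$ belongs to a finite set that does not depend on $R$.

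If $y$ is adjacent to two distinct vectors $x$ and $x'$, then $y-x=\alpha e$ and $x'-y=\alpha'e'$ satisfy $\alpha e+\alpha'e'=x'-x$. By Evertse's theorem, the number of such $y$ is bounded independently of $x$, $x'$ and $R$. Any $t\ge2$ that exceeds this bound has the required property. ∎

## 6 Classes of problems that are closed under subsets

A grid must be present in the search region of the entire nondominated set. If independent fronts are excluded from all subsets, a simpler argument applies, and it also covers higher exponents. It uses the dyadic separation familiar from the work of Basit et al. (2021) and Chan and Har-Peled (2023).

**Definition 6.1 (Product).** An *$h$-fold product of order $t\ge2$* consists of sets $A_1,\dots,A_h$ of $t$ points each and disjoint nonempty sets $I_1,\dots,I_h\subseteq[m]$ such that, for every $k$,

1. the projections of the points of $A_k$ onto $I_k$ are pairwise incomparable, and
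2. in every component of $I_k$, all points of $A_k$ exceed all points of the other sets.

**Theorem 6.2.** *Fix $m$. Let $\mathcal C$ be a class of stable sets in $\mathbb R^m$ that satisfy Assumption 2.1. Suppose that $\mathcal C$ is closed under taking nonempty subsets and has arbitrarily large members. Let $h$ be the largest integer such that $h$-fold products of every order occur in members of $\mathcal C$. Then $1\le h\le m/2$, and the largest number of subproblems needed for a member with at most $n$ points is $\Omega(n^h)$ and $O(n^h\log^{m^2}n)$.*

*Proof.* Every stable set with at least two points is a one-fold product, and every $I_k$ has at least two elements. This gives the range of $h$. In a set that consists of an $h$-fold product alone, every choice of one point from each $A_k$ is a face. Taking $t=\lfloor n/h\rfloor$ and applying Lemma 2.3 proves the lower bound.

For the upper bound, choose $t$ such that no member contains an $(h+1)$-fold product of order $t$. Let $\sigma$ be a face of a member, with $k>h$ points. For each $i$, take the smallest block containing the two largest $i$-th components in $\sigma$, and let $x_i$ be the first element of its upper half. For any point $y$, put $I(y)=\{i:y_i\ge x_i\}$. For $p\in\sigma$, this is the set of components that $p$ owns.

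Among the points $y$ with $I(y)=I(p)$, let $A(p)$ consist of those whose projection onto $I(p)$ is minimal. Then $p\in A(p)$, since a point with a smaller projection would be strictly below $\bigvee\sigma$. If all sets $A(p)$ had at least $t$ points, any $h+1$ of them would contain a forbidden product. So $|A(p)|<t$ for some $p\in\sigma$.

In each component, the maximum of $\sigma\setminus\{p\}$ is one of the two largest values in $\sigma$. Hence $\sigma\setminus\{p\}$ leaves at most $\lambda^m$ possibilities for $x$. Together with $x$, it determines $I(p)$ and $A(p)$. Thus $f_k\le t\lambda^mf_{k-1}$ for $k>h$. Since $f_k\le n^h$ for $k\le h$, Lemma 2.3 and (1) give the claim. ∎

This argument cannot replace that of Section 3. For $m=4$, the sets of Theorem 5.1 contain two-fold products of unbounded order, formed by staircases near opposite corners of the square. Their subsets can therefore need quadratically many subproblems, although the sets themselves need almost linearly many.

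## 7 Conclusion

For any fixed number of criteria, box algorithms solve almost linearly many subproblems unless two large independent fronts meet in the search region. This identifies the obstruction to extending the tricriteria bound, up to a factor $n^\varepsilon$ that cannot be dropped entirely.

Three questions remain open. First, the constant in Theorem 3.9 grows very rapidly with $t$ and $1/\varepsilon$, and we have proved a polynomial dependence on $t$ only for four criteria. Second, for $m\ge5$ we do not know whether $n^\varepsilon$ can be replaced by a power of $\log n$. Third, one may exclude only those large $(h+1)$-fold products in which every choice of one point from each set is a face of the entire nondominated set. We do not know whether this gives $O(n^{h+\varepsilon})$ subproblems for every $h\ge2$.
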